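# Too Convex to Be Fair

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers are commonly learned by replacing the fairness constraint with a convex one. Several popular choices are known to admit very unfair models, which raises the question of whether a better choice exists. We answer it for linear classifiers and demographic parity. We construct distributions on which almost all classifiers are fair, and yet every convex set of classifiers is nearly as unfair as it is complex. There, any convex constraint that is fixed before seeing the labels and guarantees a disparity of at most $\tau$ limits the accuracy on a typical noiseless task to $\frac12+\tau^{1-o(1)}$. The true constraint allows perfect accuracy. The bound holds even if the constraint is designed with full knowledge of the distribution and unlimited computation. Its exponent is optimal, and is attained by random linear constraints.

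## 1. Introduction

Suppose that an employer wants to shortlist applicants at the same rate in two groups. This requirement, *demographic parity*, is easy to check for one classifier. It is harder to impose during training, since the fair classifiers do not form a convex set.

One can modify the data beforehand (Feldman et al., 2015), correct a trained model (Hardt et al., 2016), or randomize over several models (Agarwal et al., 2018). To learn a single deterministic model directly, a standard approach is to substitute a convex constraint for the true one (Zafar et al., 2017; Donini et al., 2018; Wu et al., 2019). We study the limits of this approach.

**Motivation: known relaxations are either too loose or too tight.** Lohaus et al. (2020) showed that linear relaxations accept very unfair classifiers, and that the convex bounds of Wu et al. (2019) often accept no classifier at all. They asked whether there is a function class on which the relaxed constraint implies the true one. They also suggested that, under linear relaxations, fairness is governed mainly by the complexity of the class. These observations concern particular formulas. A cleverer constraint could conceivably do much better, especially in high dimension, where unfair classifiers are exponentially rare.

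**Theoretical contributions.** We prove that no such constraint exists in general. On suitable distributions, every convex set of linear classifiers contains one whose disparity is nearly as large as the complexity of the set (Theorem 1). Conversely, a random subspace is always nearly as fair as its complexity suggests (Theorem 2). Hence the best accuracy that a convex constraint can promise together with a disparity of $\tau$ is $\frac12+\tau^{1\pm o(1)}$ (Corollary 2). This is the exponent of the trivial rule that uses an unconstrained model with probability $\tau$ and tosses a coin otherwise.

## 2. Problem Setting

An example consists of features $x\in\mathbb R^d$, a sensitive attribute $s\in\{-1,1\}$, and a label $y\in\{-1,1\}$. We write $P_s$ for the law of $x$ in group $s$, and assume that it gives no mass to hyperplanes through the origin. A vector $w\in\mathbb R^d$ defines the classifier that predicts $1$ when $\langle w,x\rangle>0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

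**Demographic Parity.** The Difference of Demographic Parity is
$$\mathrm{DDP}(w)=P_1[\langle w,x\rangle>0]-P_{-1}[\langle w,x\rangle>0],$$
and $w$ is *$\tau$-fair* if $|\mathrm{DDP}(w)|\le\tau$.

**Sound relaxations.** We identify a convex relaxation with its feasible set, a nonempty convex set $\mathcal C\subseteq\mathbb R^d$. It is *$\tau$-sound* if all of its members are $\tau$-fair. We measure its complexity by the normalized Gaussian width
$$\rho(\mathcal C)=\frac1{\sqrt d}\;\mathbb E\sup_{w\in\mathcal C\setminus\{0\}}\frac{\max(\langle g,w\rangle,0)}{\|w\|},\qquad g\sim\mathcal N(0,I_d).$$
This number lies in $[0,1]$. It is about $\sqrt{m/d}$ for a subspace of dimension $m$.

**Well spread features.** A distribution is *well spread* if, in both groups,
$$\mathbb E_{x\sim P_s}\left[\frac{xx^\top}{\|x\|^2}\right]\preceq\frac{100}{d}I_d .$$
This is only a choice of coordinates. There is always an invertible linear map after which $x/\|x\|$ has second moment $I_d/d$ under $\frac12(P_1+P_{-1})$ (Tyler, 1987; Forster, 2002; Klartag, 2010). In such coordinates the true constraint excludes almost nothing.

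**Proposition 1 (Almost all classifiers are fair).** *For a well spread distribution and $g\sim\mathcal N(0,I_d)$, we have $\mathbb P[|\mathrm{DDP}(g)|>\tau]\le4e^{-\tau^2d/200}$.*

## 3. When All Convex Relaxations Fail

We first recall what is known about specific relaxations, and then turn to arbitrary ones.

### 3.1. Known Relaxations

**Linear relaxations.** Zafar et al. (2017) and Donini et al. (2018) equalize the mean score of the two groups. Once the group means of the features agree, no linear predictor of $s$ beats a constant under a convex loss (Belrose et al., 2023). The DDP can nevertheless be large (Lohaus et al., 2020). Haghighatkhah et al. (2022) show that the groups can remain almost separable whichever single direction is removed.

**Other relaxations.** Wu et al. (2019) obtain soundness from convex and concave bounds on the indicator function. Bendekgey & Sudderth (2021) propose further surrogates, and Song et al. (2026) study the consistency and calibration of surrogate losses. These works concern averages of a pointwise function of the score. Woodworth et al. (2017) give an obstacle that applies to all efficient learners, but it relies on a complexity assumption.

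### 3.2. Arbitrary Relaxations

Our main result makes no assumption on the form of the constraint. Let
$$\eta(\tau)=\exp\left(C\sqrt{\log(1/\tau)\log\log(1/\tau)}\right)=\tau^{-o(1)}.$$

**Theorem 1 (Convex sets are as unfair as they are complex).** *There is an absolute constant $\tau_0>0$ with the following property. For all $\tau\le\tau_0$ and $d\ge\tau^{-20}$, there is a well spread distribution such that every convex set $\mathcal C\subseteq\mathbb R^d$ satisfies*
$$\rho(\mathcal C)\le\eta(\tau)\,\max\Big(\tau,\ \sup_{w\in\mathcal C}|\mathrm{DDP}(w)|\Big).$$
*Here $P_{-1}$ is the standard Gaussian and $P_1$ is a finite mixture of Gaussians.*

All proofs are in the supplementary. The distribution is fixed before $\mathcal C$ is chosen, so $\mathcal C$ may depend on it, or on a sample, in any way. Every $\tau$-sound relaxation has complexity at most $\tau^{1-o(1)}$. Equivalently, every rich family of fair classifiers has an unfair weighted average.

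**Why several scales are needed.** A convex set can be wide in a few directions, like a subspace, or narrow in many, like a thin cone around a fair classifier. A smooth DDP varies very little on a thin cone that is tangent to the fair set. We therefore make the DDP rough at many angular scales, each with its own random mixture components.

The proof has three steps. First, any convex set of large complexity contains, at some scale, a nearly linear image of a Gaussian vector. Second, the random components of that scale leave a cubic term in the DDP on this image. The image has too few parameters to cancel it. Third, a large cubic term forces a large DDP somewhere in the set.

**Intercepts and equality of opportunity.** Theorem 1 also holds for a distribution with a constant feature. Choose a unit vector $u$ with $\mathrm{DDP}(u)=0$, which exists since the DDP is odd and continuous. Exchange the parts of $P_1$ and $P_{-1}$ on $\{\langle u,x\rangle<0\}$, and replace $x$ by $x/\langle u,x\rangle$. The DDP is unchanged and the distribution remains well spread. The theorem extends to equality of opportunity by using $P_1$ and $P_{-1}$ as the laws of the positive examples.

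## 4. A Relaxation with Guaranteed Fairness

Theorem 1 leaves room for sound relaxations of complexity about $\tau$. They always exist, and they can be drawn at random.

**Theorem 2 (Existence of a sound relaxation).** *Consider a well spread distribution, let $\tau\le\frac12$, and assume that $m=\lfloor c\tau^2d/\log(1/\tau)\rfloor\ge1$. A uniformly random subspace of dimension $m$ is $\tau$-sound with probability at least $0.9$.*

Normalizing and then projecting at random is the method of Klartag (2010). His theorem has a stronger conclusion and gives a dimension logarithmic in $d$. Sound subspaces are also related to the deep flats of Bukh et al. (2010). The depth formula they suggest would give sound subspaces of dimension of order $\tau d$ for the distribution of Theorem 1, so it cannot hold in this range.

For convex classes, the two theorems answer the question of Lohaus et al. (2020). Nontrivial classes on which relaxed fairness implies true fairness do exist. In the worst case, however, the best of them is essentially no richer than a random one.

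## 5. Limits on Classifiers that are Fair and Accurate

We now translate complexity into accuracy. A *task* is a vector $w^*\sim\mathcal N(0,I_d)$, with labels $y=\operatorname{sign}\langle w^*,x\rangle$. Demographic parity does not involve the labels, and neither do its relaxations in Section 3.1. We thus fix the relaxation before drawing the task. We also allow a whole list of relaxations, from which the learner chooses after seeing the labels.

**Corollary 1 (Sound relaxations are inaccurate).** *Consider the distribution of Theorem 1, with any group proportions, and $\tau$-sound convex sets $\mathcal C_1,\dots,\mathcal C_M$. With probability at least $1-6e^{-\tau^2d/200}$ over the task:*

(i) *the classifier $w^*$ is $\tau$-fair and makes no errors,*

(ii) *every classifier in $\mathcal C_1\cup\dots\cup\mathcal C_M$ has, on the group $s=-1$, an accuracy of at most*
$$\frac12+2\tau\eta(\tau)+\sqrt{\frac{2\log M}{d}}.$$

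For small $\tau$, an accuracy of $51\%$ on this group therefore requires exponentially many convex pieces. To state the overall trade-off, let
$$\mathrm{Acc}(\tau,d)=\inf_{\text{well spread distributions}}\ \ \sup_{\tau\text{-sound convex }\mathcal C}\ \ \mathbb E_{w^*}\sup_{w\in\mathcal C}\ \text{accuracy}(w).$$

**Corollary 2 (The price of convexity).** *For $\tau\le\tau_0$ and $d\ge\tau^{-20}$,*
$$\frac12+\frac{c\,\tau}{\sqrt{\log(1/\tau)}}\ \le\ \mathrm{Acc}(\tau,d)\ \le\ \frac12+4\tau\eta(\tau).$$

These are asymptotic worst-case statements, and the two bounds differ by a factor $\tau^{-o(1)}$. They concern deterministic linear classifiers, and guarantees that cover every feasible point. They do not apply to randomized classifiers, or to larger classes that simulate randomization by hashing (Cotter et al., 2019). Nor do they apply to methods that evaluate the true DDP of their candidates, such as the SearchFair procedure of Lohaus et al. (2020).

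## 6. Conclusion

The failure of convex fairness relaxations cannot be repaired by a better formula. In the worst case, a convex constraint guarantees fairness only by giving up complexity, at essentially the same rate as a random constraint. A method that promises fair and accurate linear classifiers on all distributions must take its guarantee from something other than such a constraint.

---

In this supplementary, Section A constructs the distribution of Theorem 1 and Section B contains the proofs.

## A. The Hard Distribution

**Conventions.** Let $L=\log(1/\tau)$. We write $X\lesssim Y$, or $X=\widetilde O(Y)$, if $|X|\le CL^CY$. We set $H=L^{C_0}$. No hidden constant depends on $C_0$. We can therefore fix $C_0$ so that $H$ dominates all hidden factors, and then take $\tau_0$ small.

The vectors $g,z,z',z_1,z_2,z_3$ are standard Gaussian, and independent unless stated otherwise. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_2$ for the Gaussian $L^2$ norm. The Gaussian width is $\omega(S)=\mathbb E\sup_{v\in S}\langle z,v\rangle$, and $\Phi$ is the normal distribution function. For a number or vector $v$, we let $\overline v$ be its projection onto the centered ball of radius $L$.

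**Standard tools.** We use Gaussian concentration, the Sudakov–Fernique comparison, and the following facts (see Vershynin, 2018).

- *Sudakov's inequality.* A set $S$ is covered by $\exp(C\omega(S)^2/r^2)$ balls of radius $r$ centered in $S$.
- *Chevet's inequality.* If $G$ is an $N\times m$ standard Gaussian matrix, then $\mathbb E\|G\|_{\ell_2\to\ell_3}\le\sqrt m+2N^{1/3}$. For a fixed matrix $W$, it gives $(\mathbb E\|WG\|^2)^{1/2}\le\|W\|_F+2\sqrt m\|W\|$.
- *Bessel's inequality.* We have $\|\mathbb E[f(z)z^\top]\|_F\le\|f\|_2$.

**Construction.** Let $J=\lceil\sqrt{L/\log H}\,\rceil$ and $\kappa=H^{12J}$. For $j=1,\dots,J$, set
$$\theta_j=H^{-2Jj},\qquad N_j=\lceil\kappa d/\theta_j\rceil,\qquad \pi_j=\frac{H^{-3j}}{\sum_{l=1}^JH^{-3l}}.$$
Then
$$H^J=e^{O(\sqrt{L\log L})},\qquad \tau^3\le\theta_J\le\tau^2,\qquad N_j\le\tau^{-4}d,\qquad \pi_j\ge H^{-3J}.$$
We draw independent centers $x_{ji}\sim\mathcal N(0,I_d)$ and define
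$$P_{-1}=\mathcal N(0,I_d),\qquad P_1=\sum_{j=1}^J\frac{\pi_j}{N_j}\sum_{i=1}^{N_j}\mathcal N(x_{ji},\theta_j^2I_d).$$
When the scale $j$ is fixed, we write $\theta,N,x_i$ without it, and $\widehat{\mathbb E}$ for the average over $i\le N$.

**Lemma 1 (Regularity of the centers).** *With probability at least $0.9$, the following hold for every scale and every unit vector $u$, where $a_i=\langle x_i,u\rangle$:*

(R1) *$\widehat{\mathbb E}a_i^2\le4$, and $\|x_i\|\ge\sqrt d/2$ for all $i$,*

(R2) *$\widehat{\mathbb E}\,a_i^2\,\mathbb I_{|a_i|>L/2}\lesssim\theta/\kappa$,*

(R3) *$\widehat{\mathbb E}\,\mathbb I_{|a_i|\le t}\le Ct$ for all $t\ge\theta/2$, and $\widehat{\mathbb E}\,\mathbb I_{|a_i|\le\theta/2}\ge c\theta$,*

(R4) *$\widehat{\mathbb E}(\theta+|a_i|)^{-2}\le C/\theta$, and $c\theta\le\widehat{\mathbb E}\,\Phi'''(a_i/\theta)^2\le C\theta$.*

*Proof.* Property (R1) consists of the usual bounds on Gaussian matrices and vectors.

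For (R2), let $\psi(a)=\max(|a|-L/4,0)$, so that $a^2\mathbb I_{|a|>L/2}\le4\psi(a)^2$. For fixed $u$, the norm of $(\psi(a_i))_i$ is a $1$-Lipschitz function of a standard Gaussian vector. Its mean is at most $(CNe^{-L^2/32})^{1/2}\le\sqrt d$. By a union bound, it is at most $C\sqrt{dL}$ on a $\tau^2$-net of the sphere. By (R1), leaving the net adds at most $2\tau^2\sqrt N\le2\sqrt d$.

Slabs have VC dimension $O(d)$. By the relative VC inequalities (Boucheron et al., 2005), every slab of Gaussian measure $p$ has empirical measure between $p/2-CdL/N$ and $2p+CdL/N$. This gives (R3), since $dL/N\le\theta L/\kappa$.

The upper bounds in (R4) follow from (R3) by summing over dyadic ranges of $|a_i|$. The lower bound holds since $|\Phi'''|\ge c$ on $[-\frac12,\frac12]$. Each event above fails with probability at most $e^{-cd}$, and there are $J\le L$ scales. □

Under (R1), the second moment of $P_1$ is at most $5I_d$, and $P_1[\|x\|<\sqrt d/4]\le1/d$. Hence $\mathbb E_{P_1}[xx^\top/\|x\|^2]\preceq(81/d)I_d$, and the distribution is well spread.

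## B. Proofs

Section B.1 gives four technical lemmas, and Section B.2 proves Theorem 1. The remaining statements are proved in Sections B.3 and B.4.

### B.1. Technical Lemmas

The first lemma is a known device from the proof of Pisier's $K$-convexity inequality (see Milman & Schechtman, 1986).

**Lemma 2 (Extracting linear terms).** *There is a signed measure $\mu$ on $[-\frac12,\frac12]$ of total variation at most $CL$ such that*
$$\int d\mu=0,\qquad\int t\,d\mu=1,\qquad\sum_{k\ge2}\Big|\int t^k\,d\mu\Big|\le\tau^{10}.$$

*Proof.* Let $q=\lceil20L\rceil$. By Bernstein's inequality, $|p'(0)|\le2q\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $q$. The Hahn–Banach theorem gives a measure of total variation at most $2q$ with $\int p\,d\mu=p'(0)$ for all such $p$. The moments of order above $q$ sum to at most $2q2^{-q}\le\tau^{10}$ in absolute value. □

The next lemma is the only place where we use convexity. Its first half is in the spirit of Milman & Pisier (1987).

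**Lemma 3 (Structure of large cones).** *Let $K$ be a closed convex cone with $\rho(K)\ge\tau$. There are an integer $m\ge\tau^3d$, numbers $r_0,\beta\in(0,1]$ with*
$$r_0\sqrt{m/d}\gtrsim\rho(K),\qquad\beta\gtrsim1,$$
*and a matrix $(w_0,U_1,U_2,U_3)$ with $1+m+m+m$ orthonormal columns, such that the following holds. For every $0<r\le r_0/3$, there are measurable maps $M_1,M_2,M_3:\mathbb R^m\to w_0^\perp$ with*

(i) *$\|M_k(z)\|\le r$ for all $z$,*

(ii) *$w_0+\sum_{k\in S}M_k(z_k)\in K$ for all $S\subseteq\{1,2,3\}$ and all $z_1,z_2,z_3$,*

(iii) *$\mathbb E[M_k(z)z^\top]=\beta r\,U_k/\sqrt m$.*

*Proof.* Let $K_1$ be the intersection of $K$ with the unit ball, and let $\omega=\omega(K_1)=\rho(K)\sqrt d\ge\tau^{-9}$.

**Choosing a dimension.** Let $W(g)$ maximize $\langle g,\cdot\rangle$ over $K_1$, and let $A=\mathbb E[W(g)g^\top]$. Then $\operatorname{tr}A=\omega$ and $\|A\|_F\le1$. The singular values $\sigma_1\ge\sigma_2\ge\dots$ of $A$ sum to at least $\omega$. By Cauchy–Schwarz, those of index at most $\omega^2/4$ sum to at most $\omega/2$. Since $\sum_{\omega^2/4<i\le d}1/i\le3L$, some $n>\omega^2/4$ has
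$$n\sigma_n\ge\omega/(6L).$$
Let the rows of $\Pi\in\mathbb R^{n\times d}$ be the top $n$ left singular vectors. Then $\Pi Ag=Dz$, where $D=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and $z$ is standard Gaussian in $\mathbb R^n$.

**Passing to a small ball.** The vector $W_t(g)=\mathbb E_{z'}W(tg+\sqrt{1-t^2}z')$ lies in $K_1$. Its Hermite component of degree $k$ is $t^k$ times that of $W$. Hence $\|\int W_t(g)\,d\mu(t)-Ag\|_2\le\tau^{10}$. Since $\mu$ has total mass zero, the integral lies in $q(K_1-K_1)$ with $q=CL$. With probability at least $3/4$, the vector $Ag$ is thus within $2\tau^{10}$ of $q(K_1-K_1)$.

Cover $K_1$ by at most $e^{n/100}$ balls of radius $r_1=C\omega/\sqrt n$. By the pigeonhole principle, two of them have intersections $K',K''$ with $K_1$ for which
$$S=\{z\in\mathbb R^n:\operatorname{dist}(Dz,\,q\,\Pi(K'-K''))\le2\tau^{10}\}$$
has Gaussian measure at least $\frac34e^{-n/50}$. Concentration gives $\mathbb E\operatorname{dist}(z,S)^2\le n/4$. Taking the nearest point of $S$ shows that $\omega(S)\ge n-\sqrt{n\cdot n/4}=n/2$. By Sudakov–Fernique,
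$$\tfrac12n\sigma_n\le\omega(DS)\le q\,\omega(\Pi K')+q\,\omega(\Pi K'')+2\tau^{10}\sqrt n .$$
The last term is at most $2\tau^9\omega$. After renaming, we have $\omega(\Pi K')\gtrsim\omega$.

**Passing to a slice.** Let $b\in K_1$ be the center of the ball defining $K'$, and let $u\in K$ be a unit vector. Set $\ell=\|b+3u\|\in[2,4]$, $w_0=(b+3u)/\ell$, and $r_0=\min(r_1,1)$. The set
$$V=\{v\perp w_0:\ \|v\|\le r_0,\ w_0+v\in K\}$$
is compact and convex, and it contains $0$. For $w\in K'$, let $v=(w-b)/\ell$. Then $w_0+v\in K$ and $\|v\|\le r_0$. Moreover, $\frac12(v-\langle v,w_0\rangle w_0)\in V$, because
$$w_0+\tfrac12(v-\langle v,w_0\rangle w_0)=\tfrac12(w_0+v)+\tfrac12(1-\langle v,w_0\rangle)w_0\in K.$$
It follows that $\omega':=\omega(\Pi V)\ge\omega(\Pi K')/8-1\gtrsim\omega$.

**Defining the maps.** Let $M(z)$ maximize $\langle z,\Pi v\rangle$ over $v\in V$, and let $A'=\mathbb E[M(z)z^\top]$. Its $n$ singular values sum to at least $\omega'$, and $\|A'\|_F\le r_0$. Set $m=\lfloor\omega'^2/(12r_0^2)\rfloor$. The top $3m$ singular values sum to at most $\omega'/2$. The others sum to at least $\omega'/2$, so each of the top $3m$ is at least $\lambda=\omega'/(2n)$.

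Split the corresponding left singular vectors into blocks $U_1,U_2,U_3$. They are orthogonal to $w_0$, and there are matrices $O_k$ with $\|O_k\|\le1$ and $A'O_k=\lambda U_k$. For $z\in\mathbb R^m$, define
$$M_k(z)=\frac r{r_0}\,\mathbb E_{z'}M\big(O_kz+(I-O_kO_k^\top)^{1/2}z'\big).$$
These maps take values in $(r/r_0)V\subseteq V/3$, which gives (i) and (ii). Also $\mathbb E[M_k(z)z^\top]=(r/r_0)A'O_k$, which is (iii) with $\beta=\lambda\sqrt m/r_0$. Bessel's inequality gives $\beta\le1$.

Finally, $r_0\sqrt m\ge c\omega'\gtrsim\omega$, which also implies $m\ge\tau^3d$. Since $r_0^2n\le C\omega^2$, we have $\beta\ge c\omega'^2/(r_0^2n)\gtrsim1$. □

We will test the DDP against cubic forms. A trilinear form $T$ on $\mathbb R^m$ is *admissible* if, for a large absolute constant $C_1$:

(T1) $|T(v_1,v_2,v_3)|\le C_1$ for all unit vectors $v_1,v_2,v_3$,

(T2) there is a matrix-valued map $B$ with $\mathbb E\|B(z)\|^2\le C_1\kappa d/m$ and $\|T(z,v,v')-v^\top B(z)v'\|_2\le\tau^{10}$ for all unit vectors $v,v'$.

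For a function $\Psi(z_1,z_2,z_3)$, let
$$\Lambda_T(\Psi)=\mathbb E\,[T(z_1,z_2,z_3)\,\Psi(z_1,z_2,z_3)].$$
Let $\|\Psi\|_\wedge$ be the infimum of $\int\prod_k\|f_k\|_2\,d|\nu|$ over all representations $\Psi=\int f_1(z_1)f_2(z_2)f_3(z_3)\,d\nu$ as a mixture of products. The functions and the measure may be complex.

**Lemma 4 (Bounds on cubic tests).** *If $T$ is admissible, then*

(i) *$|\Lambda_T(\Psi)|\le C\|\Psi\|_\wedge$,*

(ii) *$|\Lambda_T(\Psi)|\lesssim\sqrt{\kappa d/m}\,\big(\sup|\Psi|+\tau^{10}\|\Psi\|_\wedge\big)$.*

*Proof.* For a product, $\Lambda_T(f_1f_2f_3)=T(v_1,v_2,v_3)$ with $v_k=\mathbb E[zf_k(z)]$, and $\|v_k\|\le\|f_k\|_2$. This gives (i). By (T2), the same computation shows that replacing $T(z_1,z_2,z_3)$ by $z_2^\top B(z_1)z_3$ changes $\Lambda_T(\Psi)$ by at most $C\tau^{10}\|\Psi\|_\wedge$.

Fix $z_1$ with $B(z_1)\ne0$, and let $O=B(z_1)/\|B(z_1)\|$. Under $\mathbb E_t$, let $z_2$ and $z_3$ be jointly Gaussian, each standard, with cross-covariance $tO$. Mehler's expansion reads
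$$\mathbb E_t[f_2(z_2)f_3(z_3)]=\sum_{k\ge0}t^kb_k,\qquad|b_k|\le\|f_2\|_2\|f_3\|_2,\qquad b_1=v_2^\top Ov_3.$$
We integrate it against $\nu$ and against the measure $\mu$ of Lemma 2. Since $|\mathbb E_t\Psi|\le\sup|\Psi|$, we obtain
$$\big|\mathbb E_{z_2,z_3}[z_2^\top Oz_3\,\Psi]\big|\le CL\sup|\Psi|+\tau^{10}\int|f_1(z_1)|\,\|f_2\|_2\|f_3\|_2\,d|\nu|.$$
Multiplying by $\|B(z_1)\|$ and applying Cauchy–Schwarz in $z_1$ gives (ii). □

**Lemma 5 (No frame cancels the cubic term).** *With probability at least $1/2$, properties (R1)–(R4) hold together with the following. For every scale, every $m\ge\tau^3d$, and every frame $(w_0,U_1,U_2,U_3)$ of $1+3m$ orthonormal columns, there is an admissible $T$ with*
$$\widehat{\mathbb E}\,\chi_i\,T(\overline{y_{i1}},\overline{y_{i2}},\overline{y_{i3}})\ge c\theta,\tag{1}$$
*where $\chi_i=\Phi'''(\langle x_i,w_0\rangle/\theta)$ and $y_{ik}=U_k^\top x_i/\sqrt m$.*

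*Proof.* Fix the scale, $m$, and the frame. Condition on values of $\langle x_i,w_0\rangle$ for which $c\theta\le\widehat{\mathbb E}\chi_i^2\le C\theta$. The matrices $G_k$ with rows $\sqrt m\,y_{ik}$ remain independent and standard Gaussian. Let $Z$ be the supremum of the left side of (1) over admissible forms. Note that $|\chi_i|\le1$, and that $m\le N\le m^{3/2}$ because $d\ge\tau^{-20}$.

**The median of $Z$.** Consider $T=\sum_i\chi_i\,y_{i1}\otimes y_{i2}\otimes y_{i3}$. By Hölder's inequality, its supremum over unit vectors is at most $m^{-3/2}\prod_k\|G_k\|_{\ell_2\to\ell_3}$. This has mean at most $27$.

Let $h_i=\chi_i\overline{\langle y_{i1},z\rangle}$ and $B(z)=m^{-1}G_2^\top\operatorname{diag}(h)G_3$. Two applications of Chevet's inequality give
$$\big(\mathbb E_{G_2,G_3}\|B(z)\|^2\big)^{1/2}\le3\|h\|/\sqrt m+4L.$$
Moreover, $\mathbb E\|h\|^2\le\sum_i\chi_i^2\le C\kappa d$. By Markov's inequality, (T1) and the first half of (T2) hold with probability at least $0.9$ when $C_1$ is large.

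With probability at least $0.9$, we also have $\|y_{ik}\|^2\in[\frac12,2]$ and $\|G_k\|\le3\sqrt N$ for all $i,k$. In that case $\overline{y_{ik}}=y_{ik}$, and for unit vectors $v,v'$,
$$\|T(z,v,v')-v^\top B(z)v'\|_2\le Ce^{-L^2/16}\sum_i|\langle y_{i2},v\rangle\langle y_{i3},v'\rangle|\le Ce^{-L^2/16}N/m\le\tau^{10}.$$
So $T$ is admissible, and the left side of (1) equals
$$\frac1N\sum_{i,l}\chi_i\chi_l\prod_k\langle y_{ik},y_{lk}\rangle .$$
The diagonal terms contribute at least $\widehat{\mathbb E}\chi_i^2/8$. The other terms are centered, and uncorrelated for distinct unordered pairs. Their total has second moment at most $2m^{-3}(\widehat{\mathbb E}\chi_i^2)^2$. Hence the median of $Z$ is at least $c\theta$.

**Uniformity.** By (T1), the function $Z$ is Lipschitz in $(G_1,G_2,G_3)$, with constant at most
$$\frac{CL^2\|\chi\|}{N\sqrt m}\le CL^2\sqrt{\frac{\theta}{Nm}}.$$
It falls below half its median with probability at most $\exp(-c\kappa dm/L^4)$.

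The frames have a $\tau^{10}$-net in operator norm of size $\exp(CLdm)$. As $\kappa\ge H$, a union bound covers this net, all $m$, and all scales. Under (R4), the conditioning is valid at every point of the net. Under (R1), moving to a frame within distance $\tau^{10}$ changes the left side of (1) by $\widetilde O(\tau^{10}/\theta)=\widetilde O(\tau^4\theta)$ for any fixed admissible $T$. This proves the lemma. □

### B.2. Proof of Theorem 1

Fix centers that satisfy Lemma 5. Let $\varepsilon=\max(\tau,\sup_{\mathcal C}|\mathrm{DDP}|)$, and let $K$ be the closed cone generated by $\mathcal C$. The DDP is invariant under positive scaling, is continuous away from $0$, and vanishes at $0$. Hence $|\mathrm{DDP}|\le\varepsilon$ on $K$. Also $\rho(K)=\rho(\mathcal C)$, and we may assume that this is at least $\tau$.

**Choosing a scale.** Apply Lemma 3. Since $r_0\gtrsim\tau$, we have $r_0\ge\theta_J$. Let $j_*\ge1$ be the smallest index with $\theta_{j_*}\le r_0$, and write $\theta_*=\theta_{j_*}$ and $\pi_*=\pi_{j_*}$. Then $\theta_*\ge H^{-2J}r_0$. Take the maps $M_k$ for
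$$r=\theta_*/H,$$
and the form $T$ given by Lemma 5 at scale $j_*$. Define the third difference
$$\Psi(z_1,z_2,z_3)=\sum_{S\subseteq\{1,2,3\}}(-1)^{3-|S|}\,\mathrm{DDP}\Big(w_0+\sum_{k\in S}M_k(z_k)\Big).$$
We bound $\Lambda_T(\Psi)$ from above and from below.

**Upper bound.** A point of scale $j$ is $x=x_i+\theta g$. Write $\mathbb E_j$ for the average over $i$ and $g$, and set
$$a=\langle x_i,w_0\rangle,\qquad Y_k=\langle x,M_k(z_k)\rangle .$$
The $Y_k$ do not depend on $\langle g,w_0\rangle$, so we can integrate this coordinate out. The group $s=-1$ always has acceptance rate $\frac12$. We obtain $\Psi=\sum_j\pi_j\,\mathbb E_jQ[Y]$, where by Fourier inversion
$$\begin{aligned}Q[Y]&=\sum_S(-1)^{3-|S|}\,\Phi\Big(\frac{a+\sum_{k\in S}Y_k}{\theta}\Big)\\&=\int_{\mathbb R}e^{\mathrm i\xi a-\theta^2\xi^2/2}\prod_{k=1}^3\big(e^{\mathrm i\xi Y_k}-1\big)\,\frac{d\xi}{2\pi\mathrm i\xi}.\end{aligned}\tag{2}$$
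In particular, $\|Q[Y]\|_\wedge\le C\|Y_1\|_2/\theta$. By (R1), this gives $\|\Psi\|_\wedge\le C\tau^{-3}$. As $|\Psi|\le8\varepsilon$, Lemma 4(ii) yields
$$\Lambda_T(\Psi)\lesssim\varepsilon\sqrt{\kappa d/m}.\tag{3}$$

For the lower bound, we show that all contributions except one are $\widetilde O(\pi_*\theta_*H^{-4})$. We call such terms *negligible*. By Lemma 4(i), it is enough to bound them in the norm $\|\cdot\|_\wedge$.

**Truncation.** Fix any scale $j$, and let $R(x)^2=\sum_k\mathbb E_z[Y_k^2\,\mathbb I_{|Y_k|>rL}]$. For real numbers $p,q$,
$$(p+q)^2\,\mathbb I_{|p+q|>L}\le4p^2\,\mathbb I_{|p|>L/2}+4q^2\,\mathbb I_{|q|>L/2}.$$
Applying (R2) and a Gaussian tail bound in the direction of $M_k(z)$ therefore gives
$$\mathbb E_jR(x)^2\lesssim r^2\theta/\kappa.\tag{4}$$
Call $x$ *near* if $|a|\le6rL+2\theta L$, and *far* otherwise. By (R3), the near points have mass $\widetilde O(r+\theta)$. Set $t=rL$ for near points and $t=|a|/6$ for far points, and let $Y_k'=Y_k\,\mathbb I_{|Y_k|\le t}$. Since $t\ge rL$,
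$$\|e^{\mathrm i\xi Y_k}-e^{\mathrm i\xi Y_k'}\|_2\le R(x)\min(|\xi|,2/t).$$
Replacing the three factors of (2) one at a time gives
$$\begin{aligned}\|Q[Y]-Q[Y']\|_\wedge&\le CR(x)\int\min\Big(1,\frac1{t|\xi|}\Big)e^{-\theta^2\xi^2/2}\,d\xi\\&\lesssim R(x)\Big(1+\frac1{\theta+|a|}\Big).\end{aligned}$$
Indeed, the integral is at most $C/\theta$ if $t\le\theta$, and at most $C(1+\log(t/\theta))/t$ otherwise. By Cauchy–Schwarz, (4), and (R4), the average of this error is $\widetilde O(r/\sqrt\kappa)$ at every scale. It is negligible, since $\kappa^{-1/2}=H^{-6J}\le\pi_*H^{-3}$.

**Far points.** Suppose that $x$ is far and $a>0$. The case $a<0$ is symmetric. All arguments of $\Phi$ in $Q[Y']$ are at least $L$. On this range, $\Phi(v)=1-\psi(v-L)$ with $\psi(v)=1-\Phi(L+|v|)$. The function $\psi$ is even and continuous, and it is convex and decreasing to $0$ on $[0,\infty)$. By Pólya's criterion, it is the Fourier transform of a positive measure of mass $\psi(0)\le e^{-L^2/2}$. Hence $\|Q[Y']\|_\wedge\le8e^{-L^2/2}$, which is negligible.

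**Near points of the other scales.** For a near point, $|Y_k'|\le rL$. Thus (2) gives
$$\|Q[Y']\|_\wedge\le C\int\min(|\xi|rL,1)^3\,e^{-\theta^2\xi^2/2}\,\frac{d\xi}{|\xi|}\lesssim\min\big(1,(r/\theta)^3\big).$$
Multiplying by the mass of the near points, scale $j$ contributes
$$\widetilde O\Big(\pi_j\,r\min\big(1,(r/\theta_j)^2\big)\Big).$$
The scales $j>j_*$ have total weight at most $2\pi_*H^{-3}$. For the scales $j<j_*$, we have $(r/\theta_j)^2\le H^{-4J-2}\le\pi_*H^{-3}$. Both contributions are negligible.

**Near points of the scale $j_*$.** Now $\theta=\theta_*$, and the near points have mass $\widetilde O(\theta)$. We use $|e^{\mathrm i\xi Y_k'}-1|\le|\xi|rL$ and $|e^{\mathrm i\xi Y'_k}-1-\mathrm i\xi Y'_k|\le(\xi rL)^2$ in (2). This gives
$$\big\|Q[Y']-\theta^{-3}\chi_iY_1'Y_2'Y_3'\big\|_\wedge\le C(rL/\theta)^4\lesssim H^{-4},$$
which is negligible after averaging and weighting by $\pi_*$.

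It remains to average $\theta^{-3}\chi_iT(v_1,v_2,v_3)$ over the near points, where $v_k=\mathbb E[z_kY_k']$ has norm at most $rL$. By Lemma 3(iii),
$$v_k-\beta r\,\overline{y_{ik}}=-\mathbb E[z_k(Y_k-Y_k')]+\beta r\theta\,\frac{U_k^\top g}{\sqrt m}+\beta r\,(y_{ik}-\overline{y_{ik}}).$$
The first term has norm at most $R(x)$. The second has mean square at most $r^2\theta^2$. For the third, note that setting to zero the entries of $U_k^\top x_i$ above $L/2$ in absolute value puts $y_{ik}$ in the ball of radius $L$. Property (R2), applied to the columns of $U_k$, thus bounds its mean square by $\widetilde O(r^2\theta/\kappa)$. Since $\kappa^{-1}$ and $\theta$ are at most $H^{-2}$,
$$\mathbb E_{j_*}\|v_k-\beta r\,\overline{y_{ik}}\|^2\lesssim r^2\theta H^{-2}.$$
By (T1), Cauchy–Schwarz, and (R4), replacing each $v_k$ by $\beta r\,\overline{y_{ik}}$ changes the average by
$$\widetilde O\big(\theta^{-3}r^2\cdot\sqrt\theta\cdot r\sqrt\theta/H\big)=\widetilde O(\theta H^{-4}).$$
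We can then add the far points back at negligible cost, since they have $|\chi_i|\le e^{-L^2}$.

**Conclusion.** We have shown that
$$\Lambda_T(\Psi)=\pi_*\beta^3H^{-3}\;\widehat{\mathbb E}\,\chi_iT(\overline{y_{i1}},\overline{y_{i2}},\overline{y_{i3}})+\widetilde O(\pi_*\theta_*H^{-4}).$$
By (1), the bound $\beta\gtrsim1$, and the choice of $C_0$, the first term dominates. So $\Lambda_T(\Psi)\gtrsim\pi_*\theta_*H^{-3}$. Comparing with (3), we obtain
$$\rho(\mathcal C)\lesssim r_0\sqrt{m/d}\le H^{2J}\theta_*\sqrt{m/d}\lesssim H^{2J+3}\sqrt\kappa\,\varepsilon/\pi_*\le H^{11J+3}\varepsilon .$$
Since $H^J=e^{O(\sqrt{L\log L})}$, this proves the theorem. □

### B.3. Proofs of Proposition 1 and Theorem 2

Let $n=d/100$, and let $\nu$ be the law of $u=x/\|x\|$ in one group, so that $n\int uu^\top d\nu\preceq I_d$. Let $\gamma\sim\mathcal N(0,1)$. The geometric Brascamp–Lieb inequality (see Barthe, 2004) states that, for bounded measurable $h$,
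$$\mathbb E\exp\Big(n\int h(\langle g,u\rangle)\,d\nu\Big)\le\big(\mathbb E\,e^{h(\gamma)}\big)^n.$$
We recall the standard argument. Let $b_t$ be a Brownian motion in $\mathbb R^d$, and let $X_t^u=\mathbb E[e^{h(\langle b_1,u\rangle)}\mid b_t]$, so that $dX_t^u=X_t^u\zeta_t^u\langle u,db_t\rangle$ for a scalar process $\zeta^u$. By Itô's formula, the drift of the bounded process $\exp(n\int\log X_t^u\,d\nu)$ is a positive multiple of
$$\Big\|n\int\zeta_t^u\,u\,d\nu\Big\|^2-n\int(\zeta_t^u)^2\,d\nu\le0 .$$
So this process is a supermartingale, which is the claim.

Combining the inequality with Hoeffding's lemma, every Borel set $E\subseteq\mathbb R$ satisfies
$$\mathbb P\Big[\,\big|\nu[\langle g,u\rangle\in E]-\mathbb P[\gamma\in E]\big|>t\Big]\le2e^{-2nt^2}.\tag{5}$$

*Proof of Proposition 1.* Apply (5) to both groups, with $E=(0,\infty)$ and $t=\tau/2$. □

*Proof of Theorem 2.* Write the subspace as the range of a $d\times m$ standard Gaussian matrix $G$. Let $t=\tau/8$ and $\delta=t^{3/2}/4$. Take a $\delta$-net of the unit sphere of $\mathbb R^m$ with at most $(3/\delta)^m$ points. By (5), in both groups and for all $v$ in the net,
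$$\big|\nu[\langle Gv,u\rangle>0]-\tfrac12\big|\le t,\qquad\nu\big[|\langle Gv,u\rangle|\le t\big]\le2t,$$
except with probability $8(3/\delta)^me^{-2nt^2}$.

Let $\Sigma=\int uu^\top d\nu$. It has trace $1$ and norm at most $1/n\le1/m$. By Chevet's inequality and concentration, $\|\Sigma^{1/2}G\|\le4$ in both groups, except with probability $2e^{-n/2}$. If the constant $c$ in the definition of $m$ is small, these failure probabilities sum to at most $0.1$.

Let $v'$ be a unit vector, and let $v$ be a net point within distance $\delta$. Markov's inequality gives $\nu[|\langle G(v-v'),u\rangle|\ge t]\le16\delta^2/t^2=t$. The classifiers $Gv$ and $Gv'$ therefore disagree on a mass of at most $3t$. Each group accepts under $Gv'$ at a rate within $4t=\tau/2$ of $\frac12$, so $Gv'$ is $\tau$-fair. □

### B.4. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* By Proposition 1, statement (i) fails with probability at most $4e^{-\tau^2d/200}$.

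For (ii), Theorem 1 gives $\rho(\mathcal C_l)\le\tau\eta(\tau)$ for every $l$. By concentration and a union bound, every nonzero $w\in\bigcup_l\mathcal C_l$ satisfies
$$\frac{\langle w^*,w\rangle}{\|w\|}\le\tau\eta(\tau)\sqrt d+\tau\sqrt d+\sqrt{2\log M},$$
except with probability $e^{-\tau^2d/2}$. Also $\|w^*\|\ge\sqrt d/2$, except with probability $e^{-d/4}$. Let $\alpha$ be the cosine of the angle between $w$ and $w^*$. On the Gaussian group, the accuracy of $w$ is
$$\frac12+\frac{\arcsin\alpha}{\pi}\le\frac12+\frac{\max(\alpha,0)}2 .$$
The vector $w=0$ has accuracy $\frac12$ on this group. This gives (ii). □

*Proof of Corollary 2.* For the upper bound, give the group $s=1$ the proportion $\tau$, and apply Corollary 1 with $M=1$. This group and the failure event each add at most $\tau$.

For the lower bound, let $\Pi$ be the orthogonal projection onto the random subspace of Theorem 2, and use the classifier $\Pi w^*$. At a point with direction $u$, its probability over $w^*$ of being correct is
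$$\frac12+\frac{\arcsin\|\Pi u\|}{\pi}\ge\frac12+\frac{\|\Pi u\|}\pi .$$
We have $\mathbb E\|\Pi u\|^2=m/d$ and $\mathbb E\|\Pi u\|^4\le3m^2/d^2$. By Hölder's inequality, $\mathbb E\|\Pi u\|\ge\sqrt{m/(3d)}$. By Cauchy–Schwarz, the subspaces that are not $\tau$-sound contribute at most $\sqrt{0.1\,m/d}$ to this mean. Averaging over $x$, some $\tau$-sound subspace has expected accuracy at least
$$\frac12+\frac1{4\pi}\sqrt{\frac md}\ \ge\ \frac12+\frac{c\,\tau}{\sqrt{\log(1/\tau)}}.\qquad\square$$
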